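# The opportunistic replacement problem: limits of polyhedral descriptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the replacement polytope, the convex hull of the feasible maintenance schedules for $N$ components with deterministic lives over $T$ time steps. Almgren et al. [1] began the search for its complete linear description. We determine how complicated that description is. Fix lives of at least two time steps and let $T$ grow. For $N\ge3$ there is a dichotomy. If all lives equal 2, the standard relaxation is integral. Otherwise its Chvátal rank is $\Theta(T^2)$, and the largest facet coefficient is $2^{\Theta(T)}$. The same two bounds hold for $N=2$ when the lives are at least 3 and not both equal to 3. We also show that, for $T\ge(48N^3)^2$ and suitable identical lives depending on $N$ and $T$, every extended formulation has $T^{\Omega(N)}$ inequalities. This matches dynamic programming up to the constant in the exponent.

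## 1 Introduction

Taking an aircraft engine or a wind turbine out of service is expensive, however little is then repaired. It may therefore pay to replace working components while the system is down. The opportunistic replacement problem asks for the best trade-off between the component life thus discarded and the maintenance occasions saved.

Almgren, Andréasson, Patriksson, Strömberg, and Wojciechowski [1] proved that the necessary inequalities of the standard model define facets of the convex hull of the schedules. They also showed that further facets exist, and proposed to work towards a complete description. For fixed lives this goal looks reasonable: every constraint involves a bounded number of consecutive time steps, and dynamic programming solves the problem with $O(T)$ arithmetic operations.

This paper establishes the limits of that approach. Already for two components with lives 3 and 4, or three components with lives 2, 2, and 3, every binary fraction with $n$ digits is the ratio of two coefficients of a facet, for a horizon of length $O(n)$. For the same lives, the number of rounds of Chvátal–Gomory cuts needed to reach the convex hull is quadratic in the number of variables. Both orders of growth are best possible. Additional variables give a small description for fixed lives, but not when the lives and the number of components may grow.

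## 2 The opportunistic replacement model

Consider $N$ components with integer lives $T_1\ge\dots\ge T_N\ge2$, and a horizon $T\ge T_1$. The variable $x_{it}$ indicates a replacement of component $i$ at time $t\in\{1,\dots,T\}$, and $z_t$ indicates a maintenance occasion. The model of [1] minimizes a linear cost over the set $S$ of binary solutions to

$$\sum_{t=l+1}^{l+T_i}x_{it}\ge1,\qquad l=0,\dots,T-T_i,\quad i=1,\dots,N,\tag{1a}$$

$$0\le x_{it}\le z_t\le1,\qquad t=1,\dots,T,\quad i=1,\dots,N.\tag{1b}$$

The times in a constraint (1a) form a *window*. The *replacement polytope* $\operatorname{conv}S$ is full-dimensional [1, Prop. 4]. We measure its complexity in three ways.

- Scale each facet inequality to have coprime integer coefficients. The largest absolute value of a coefficient is denoted by $\Delta(T)$.
- Let $Q^0$ be the polytope (1). Let $Q^{r+1}$ consist of the points $v$ that satisfy $c^{\mathrm T}v\ge\lceil\min_{u\in Q^r}c^{\mathrm T}u\rceil$ for all integer vectors $c$. The *Chvátal rank* is the least $r$ with $Q^r=\operatorname{conv}S$.
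- The *extension complexity* is the least number of facets of a polyhedron that has $\operatorname{conv}S$ as an affine image.

Our lower bounds on the first two measures assume that

$$N\ge3\ \text{ and }\ T_1\ge3,\qquad\text{or}\qquad N=2,\ \ T_1\ge4,\ \text{ and }\ T_2\ge3.\tag{2}$$

For example, the lives 34, 19, 18, and 13, which illustrate a fan module in [1], satisfy (2).

Section 3 reviews earlier work, and Section 4 gives the upper bounds. In Section 5 we construct a face whose supporting inequalities must carry out a binary expansion. Section 6 derives the lower bounds on coefficients and rank, and Section 7 treats extended formulations.

## 3 Literature overview

The model originates with Dickman, Epstein, and Wilamowsky [6]. The journal version [2] of [1] adds a class of facets obtained by $\{0,\frac12\}$-Chvátal–Gomory rounding. We know of no earlier lower bound, growing with $T$, on the facet coefficients or the Chvátal rank for fixed lives.

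General 0/1 polytopes can have very large facet coefficients, by the work of Alon and Vu [3]. Bogart, Raymond, and Thomas [4] use large coefficients to obtain rank bounds. Chvátal, Cook, and Hartmann [5] proved rank bounds, at most linear in the dimension, for several natural formulations. Eisenbrand and Schulz [7] showed that polytopes in $[0,1]^d$ have rank $O(d^2\log d)$, and Rothvoß and Sanità [12] constructed polytopes of rank $\Omega(d^2)$ by adding a fractional point to a knapsack polytope.

The paper [12] is the closest to ours in method, and we borrow its strategy. One follows a point approaching a face, and shows that each round makes little progress because the normal of the face has no good approximation by small integers. The difference is that our relaxation cannot be designed for the purpose. It is the given system (1), which for fixed lives has $O(T)$ inequalities, of bounded support and with coefficients $0,\pm1$.

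Extended formulations from dynamic programming are classical [11]. Our lower bound uses the unique disjointness argument of Fiorini et al. [9], in the form given by Kaibel and Weltge [10]. Related bounds in terms of treewidth appear in [8].

## 4 Upper bounds

**Proposition 1** (integral cases). *If $N=1$ or all lives equal 2, then $Q^0=\operatorname{conv}S$.*

*Proof.* For $N=1$, the matrix of (1) arises from an interval matrix by appending signed unit rows and columns. If all lives equal 2, multiply the columns of $x_{it}$ and $z_t$ by $(-1)^t$. Every row with two nonzero entries then has one $+1$ and one $-1$. In both cases the matrix is totally unimodular. □

**Proposition 2** (dynamic programming bounds). *The extension complexity of $\operatorname{conv}S$ is at most $(2^N+1)T\prod_iT_i\le(2T)^{N+1}$. For fixed lives, $\Delta(T)\le2^{O(T)}$ and the Chvátal rank is $O(T^2)$.*

*Proof.* Form the acyclic network whose nodes record a time and the ages, in $\{0,\dots,T_i-1\}$, of the components. Its arcs are the feasible decisions at the next time. Merge the nodes at time $T$ into a sink, and keep only nodes on source–sink paths. These paths correspond to the points of $S$. Hence $\operatorname{conv}S$ is a linear image of the unit flow polytope, and counting arcs gives the first claim.

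By shortest path duality, $c^{\mathrm T}v\ge\gamma$ is valid exactly when there are node potentials, equal to $0$ at the source and $\gamma$ at the sink, that increase along each arc by at most its cost under $c$. For fixed lives these conditions define a cone in $O(T)$ variables. Each row has at most $N+3$ nonzero entries, all $\pm1$. By Cramer's rule and Hadamard's inequality, the cone is generated by integer vectors with entries of size $2^{O(T)}$. A facet inequality spans an extreme ray of the cone of valid inequalities, so it is proportional to the projection of a generator. Thus $\Delta(T)\le2^{O(T)}$.

By [7], for a polytope in $[0,1]^d$ with nonempty integer hull, an inequality with integer normal $c$ that is valid for the hull holds after $O(d^2+d\log\|c\|_\infty)$ rounds. Apply this to each facet, with $d=(N+1)T$. □

## 5 A face of the replacement polytope

We restrict component 1 to three phases, between which it may occasionally move. One or two other components supply three fixed schedules. We first describe the resulting structure abstractly.

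### 5.1 Programmes and runs

**Definition 1** (programme, run, tariff). Fix $\kappa\in\{1,-1\}$. A *cell* $(h,j)$ has a row $h\in\{0,1,2\}$ and a column $j\in\mathbb Z_3$. A *programme* is a list of events of two kinds:

- a *charge* on a specified cell in row 1 or 2;
- a *gate of type $j$*, which leads from column $j+1$ to $j$ if $\kappa=1$, and from $j$ to $j+1$ if $\kappa=-1$.

A *run* starts in any cell and never changes row. At a gate that leads from its current column it may *cross*; otherwise it stays where it is.

A *tariff* consists of numbers $\alpha_h,\beta_j,\pi_e,\delta_e$. A run pays $\alpha_h+\beta_j$ for starting in $(h,j)$, pays $\pi_e$ for crossing gate $e$, and pays $\kappa\delta_e$ if it occupies the charged cell at charge $e$. □

**Proposition 3** (realization of programmes). *Assume (2). There are a sign $\kappa$ and a constant $K_0$, depending only on the lives, with the following property. For every programme with $E\ge1$ events and every $T\ge K_0E$, there are distinct times $t_e$ for the events and points $v(r)\in S$ for the runs $r$ such that:*

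*(a) For every affine function $\ell$ with integer coefficients, $\ell(v(r))$ is the cost of $r$ under an integer tariff in which $\delta_e$ is the coefficient of $z_{t_e}$ in $\ell$.*

*(b) Suppose that a tariff has all $\delta_e\ge0$, that all runs have nonnegative cost, and that runs without crossings have cost zero. Then some affine function $\ell$ is nonnegative on $S$, has coefficient $\delta_e$ on $z_{t_e}$ for each charge $e$, and equals the cost of $r$ at each $v(r)$.*

*Proof.* We define a face by fixing variables and making windows tight. Put $L=T_2$ if $N=2$, put $L=T_2T_3$ if $N\ge3$ and $T_1\ge4$, and put $L=8$ if $T_1=3$. Let $T'$ be the largest multiple of $L$ not exceeding $T$.

*Rows.* Component 2, and component 3 if present, are replaced at all times after $T'$. If all windows of component $i$ within $[1,T']$ are tight, its replacements there form one residue class modulo $T_i$. Fixing variables to zero selects the classes allowed.

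If $N=2$, put $\kappa=-1$. Allow the classes $2,0,1$ for component 2, and call them rows $0,1,2$, respectively.

If $N\ge3$, put $\kappa=1$. Restrict each of components 2 and 3 to two schedules $A$ and $B$ on $[1,T']$, such that times $\equiv0\pmod L$ belong only to $A$ and times $\equiv1\pmod L$ only to $B$. If $T_i$ divides $L$, use the classes 0 and 1. Otherwise $T_i=3$ and $L=8$. We then forbid the times $\equiv3\pmod4$ in $[1,T']$, and make tight every window within $[1,T']$ that contains one. The remaining times must be used alternately, which leaves $A=\{0,2,5\}$ and $B=\{1,4,6\}$ modulo 8. The pairs $(A,B)$, $(B,B)$, $(A,A)$ are rows $0,1,2$. The fourth pair $(B,A)$ is called $0'$.

Let $h\in\{1,2\}$, and let $\chi_h$ be the indicator of row $h$. For $t\le T'$ with $t\equiv h-1\pmod L$,

$$\max_{i\le\min\{N,3\}}x_{it}=\begin{cases}\chi_h+x_{1t}-\chi_hx_{1t},&N=2,\\ 1-\chi_h+\chi_hx_{1t},&N\ge3.\end{cases}\tag{3}$$

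*Columns.* For $k\ge0$, let $s_k=k$ if $T_1=3$. Otherwise let $s_k=\lfloor k\lambda\rfloor$, where $\lambda=(4LT_1-1)/(12L)$. Since $3\lambda\le T_1$ and $4\lambda\ge T_1+1$ for $T_1\ge4$, in both cases

$$s_{k+3}-s_k\le T_1<s_{k+4}-s_k.\tag{4}$$

Every pair of residues $(k\bmod3,\ s_k\bmod L)$ occurs among any $12L^2$ consecutive indices. For $T_1=3$ this holds because $L=8$. For $T_1\ge4$ it follows from $s_{k+12L}\equiv s_k-1\pmod L$.

Assign the column $\kappa k\bmod3$ to the index $k$. Starting from $k_0=0$, give the events indices with $2\le k_e-k_{e-1}\le12L^2+1$, as follows. A gate receives an index of the column from which it leads. A charge on $(h,j)$ receives an index $k$ of column $j$ with $s_k\equiv h-1\pmod L$. Put $t_e=s_{k_e}$ and $m=k_E+3$. For a suitable $K_0$ we have $s_{m+1}\le T'$.

Replace component 1 at all times from $s_{m+1}$ on, and before that allow only the times $s_1,\dots,s_m$. Write $\xi_k=x_{1s_k}$. By (4), feasibility means that

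$$\xi_k+\xi_{k+1}+\xi_{k+2}\ge1,\qquad k=1,\dots,m-2.$$

This is the constraint of the window $(s_{k-1},s_{k-1}+T_1]$. Make it tight unless $k$ is the index of a gate.

A tight triple contains one replacement, whose index determines a column. Consecutive tight triples determine the same column. At a gate index $k$, the triples $k-1$ and $k+1$ are tight. The column is preserved if $\xi_{k-1}=1$ or $\xi_{k+1}=1$. If $\xi_k=1$, the next replacement is at index $k+3$ or $k+2$, which corresponds to staying or crossing. The schedules of component 1 are thus exactly the column sequences of runs. Each $\xi_k$ indicates a given column at a given stage of the run, and every such indicator is some $\xi_k$.

*The face.* Replace the components $i>3$ at exactly those times that are not times of charges. This is feasible because no two charge times are adjacent. Fix $z_t=1$ except at charge times, and call the resulting face $G$. Let $v(r)$ be the point of $G$ with the schedules of $r$ and the least possible $z$.

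By (3), at a charge $e$ the value of $z_{t_e}$ in $v(r)$ is $\kappa$ times the indicator of the charged cell, plus integer functions of the row and of the current column. The indicator of a current column equals that of the initial column plus a signed sum of crossing indicators. This proves (a).

Conversely, column and crossing indicators are affine functions of $x$. So is any function of the three rows, since three distinct binary vectors are affinely independent. The tariff in (b) is therefore represented on the points $v(r)$ by an affine function $\ell$ with the required $z$-coefficients.

We claim that $\ell\ge0$ on $G$. As $\delta_e\ge0$, it suffices to check the binary points with least $z$, and only the pair $0'$ remains. For a fixed column sequence, denote the four points by $v_0,v_1,v_2,v_{0'}$. Both $v_0$ and $v_{0'}$ have $z\equiv1$. Hence $\ell(v_{0'})-\ell(v_0)$ does not depend on the column sequence. Moreover, $v_0+v_{0'}-v_1-v_2$ has zero $x$-part and nonnegative $z$-part, so

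$$\ell(v_0)+\ell(v_{0'})\ge\ell(v_1)+\ell(v_2).$$

A column sequence without crossings now shows that $\ell(v_{0'})-\ell(v_0)\ge0$, which proves the claim.

Finally, add to $\ell$ a large multiple of the sum of the slacks of the valid inequalities defining $G$. None of them involves $z$ at a charge time. The resulting function satisfies (b). □

### 5.2 The doubling programme

Given a tariff, let $F(h,j)$ be the sum of the numbers $\delta_e$ charged on $(h,j)$ so far. Row 0 of $F$ is always zero. The *drop* of row $h$ at a gate of type $j$ is $F(h,j)-F(h,j+1)$. For either sign $\kappa$, telescoping shows that a run from $(h,j)$ to $(h,j')$ costs

$$\alpha_h+\beta_j+\kappa F_{\rm final}(h,j')+\sum_{e\text{ crossed}}\bigl(\pi_e-\text{drop of row }h\text{ at }e\bigr).\tag{5}$$

Table 1 defines a *block* for a bit $\omega$. Each step consists of a charge followed by a gate, and two rows are *listed* for that gate. The table also shows the intended values of $F$ after each charge, in terms of parameters $R$, $X$, and $Y=2X-\omega R$.

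| step | charged cell | row 1 of $F$ | row 2 of $F$ | gate type | drops of rows 0, 1, 2 | listed rows |
|---|---|---|---|---|---|---|
| start | | $(0,0,0)$ | $(R,0,X)$ | | | |
| 1 | $(1,0)$ | $(R,0,0)$ | $(R,0,X)$ | 0 | $0,\ R,\ R$ | 1, 2 |
| 2 | $(2,1)$ | $(R,0,0)$ | $(R,X,X)$ | 1 | $0,\ 0,\ 0$ | 0, 2 |
| 3 | $(1,1)$ | $(R,X,0)$ | $(R,X,X)$ | 0 | $0,\ R-X,\ R-X$ | 1, 2 |
| 4 | $(2,1)$ | $(R,X,0)$ | $(R,2X,X)$ | 1 | $0,\ X,\ X$ | 1, 2 |
| 5 | $(2,2)$ | $(R,X,0)$ | $(R,2X,R)$ | 2 | $0,\ -R,\ 0$ | 0, 2 |
| 6 | $(1,1)$ | $(R,2X,0)$ | $(R,2X,R)$ | 0 | $0,\ R-2X,\ R-2X$ | 1, 2 |
| 7 | $(2,1)$ | $(R,2X,0)$ | $(R,R+2X,R)$ | 1 | $0,\ 2X,\ 2X$ | 1, 2 |
| 8 | $(1,1)$ | $(R,R,0)$ | $(R,R+Y,R)$ | 0 | $0,\ 0,\ -Y$ | 0, 1 |
| 9 | $(2,0)$ | $(R,R,0)$ | $(R+Y,R+Y,R)$ | 0 | $0,\ 0,\ 0$ | 0, 2 |
| 10 | $(2,1)$ | $(R,R,0)$ | $(R+Y,2R,R)$ | 1 | $0,\ R,\ R$ | 1, 2 |
| 11 | $(1,2)$ | $(R,R,R)$ | $(R+Y,2R,R)$ | 2 | $0,\ 0,\ -Y$ | 0, 1 |

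Table 1: *The block for the bit $\omega$. Steps 6 and 7 are omitted when $\omega=1$.*

Subtract $R$ from rows 1 and 2 in the last line, and read the columns in the order $1,2,0$. The result is the first line with $Y$ in place of $X$. A block thus maps $(R,X)$ to $(R,2X-\omega R)$.

For a string $\omega\in\{0,1\}^n$, the *doubling programme* consists of:

1. charges on $(2,0)$ and $(2,2)$;
2. the blocks for $\omega_1,\dots,\omega_n$, where in block $k$ the column named $j$ in the table is column $j+k-1$;
3. with the column names of a block $n+1$, a gate of type 1 with listed rows 0 and 2, followed by charges on $(2,1)$ and $(2,2)$.

It has at most $27n$ events. In the rest of this section we assume (2) and $T\ge Kn$, where $K=27K_0$, and realize the programme by Proposition 3. Let $\tau$ and $\tau'$ be the times of its first two charges.

A run is *admissible* if it crosses only gates for which its row is listed. Draw an admissible run $r$ by choosing the initial cell uniformly and deciding each permitted crossing by a fair coin. Put
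$$p=\mathbb E\,v(r)\in\operatorname{conv}S.$$

**Proposition 4** (a supporting facet). *Some facet inequality $\ell\ge0$ of $\operatorname{conv}S$ is tight at $p$ and has a positive coefficient on $z_\tau$.*

*Proof.* In block $k$ use $R=1$ and $X=\sum_{i=k}^n\omega_i2^{k-1-i}$. Choose the charges so that $F$ follows Table 1, up to row constants, and let the last two charges be 1. We have $0\le X,Y\le R$, and $2X\le R$ when $\omega_k=0$. Hence all charges are nonnegative, and at every gate the listed rows have the largest drop. After block $n$ the parameter $X$ is zero, so each row of $F_{\rm final}$ is constant.

Let $\pi_e$ be the largest drop at gate $e$, let $\beta=0$, and let $\alpha_h=-\kappa F_{\rm final}(h,0)$. By (5), all runs have nonnegative cost and admissible runs have cost zero. Proposition 3(b) gives a valid inequality that is tight at $p$ and has coefficient 1 on $z_\tau$. It is a nonnegative combination of facet inequalities tight at $p$, one of which must have a positive coefficient on $z_\tau$. □

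### 5.3 Stability

The next result applies to every valid inequality. Its slack at $p$ bounds the total error with which its coefficients perform the doublings.

**Proposition 5** (slack bounds error). *There is an absolute constant $C\ge1$ with the following property. Let $\ell$ be an affine function with integer coefficients that is nonnegative on $S$. Then there are integers $R_k,X_k$, $k=1,\dots,n+1$, such that $R_1$ and $X_1$ are the coefficients of $z_\tau$ and $z_{\tau'}$ in $\ell$, $X_{n+1}=0$, and*

$$\sum_{k=1}^n\bigl(|R_{k+1}-R_k|+|X_{k+1}-2X_k+\omega_kR_k|\bigr)\le C\,\ell(p).\tag{6}$$

*Proof.* Take the integer tariff of Proposition 3(a). At each stage, let $\Gamma(h,j)$ be the least cost so far of an admissible run that is now in $(h,j)$. For a gate $e$ leading from column $f$ to column $g$, use the values just before the gate to define

$$\rho_e=\sum_{h\text{ listed}}|\Gamma(h,f)+\pi_e-\Gamma(h,g)|.$$

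We first show that $\sum_e\rho_e=O(\ell(p))$. The *reduced cost* of an event along a run is the value of $\Gamma$ before it, plus the payment, minus the value of $\Gamma$ after it. For admissible runs it is nonnegative. The cost of a run is the sum of its reduced costs and its final value of $\Gamma$. The latter is also nonnegative, since $\ell\ge0$ on $S$. The term of row $h$ in $\rho_e$ is the reduced cost either of crossing in row $h$ or of staying in $(h,g)$.

Both possibilities have probability at least $2^{-34}/9$. Indeed, in each block every row is listed at gates of all three types. From any column, any other can therefore be reached within two blocks. So each possibility is ensured by prescribing the row, at most 34 coin tosses, and, in the first two blocks, the initial column. Taking expectations gives $\sum_e\rho_e\le9\cdot2^{34}\ell(p)$.

Now put $\widehat F(h,j)=\kappa(\Gamma(h,j)-\Gamma(0,j))$. This integer array has the following properties.

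- Row 0 is zero, and initially every row is constant.
- A charge adds $\delta_e$ to the charged entry.
- Just before a gate $e$, the drops of the two listed rows, computed from $\widehat F$, differ by at most $\rho_e$.
- The gate changes each entry by at most $\rho_e$.

At the start of block $k$, and in its column names, define

$$R_k=\widehat F(2,0)-\widehat F(2,1),\qquad X_k=\widehat F(2,2)-\widehat F(2,1).$$

For $k=n+1$, use the stage just before the last gate. Then $R_1$ and $X_1$ are as claimed.

Let $D_k$ be the sum of $\rho_e$ over block $k$, and let $D_0=0$. At the start of block $k$, row 1 is within $O(D_{k-1})$ of a constant row. For $k>1$ this follows from the gates of steps 8 and 11 in the preceding block: they compare its entry 0 with its entries 1 and 2, and the entries compared are not charged again in that block.

Subtract suitable row constants, and compare $\widehat F$ during block $k$ with Table 1 for $(R,X)=(R_k,X_k)$. The largest error $\eta$ in an entry is initially $O(D_{k-1})$. In every step, the listed rows of the table have equal drops, identically in $R$ and $X$. The charged entry is one of the four entries in this equation, so its error after the charge is at most $3\eta+\rho_e$. After the gate, all errors are at most $3\eta+2\rho_e$.

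A block has at most eleven steps, so the $k$th term in (6) is $O(D_{k-1}+D_k)$. Finally, $|X_{n+1}|\le\rho_e$ for the last gate $e$. Replacing $X_{n+1}$ by zero and summing over $k$ proves (6). □

## 6 Facet coefficients and Chvátal rank

**Theorem 1** (facet coefficients). *Fix lives satisfying (2). There is a constant $K$ such that, for all $n\ge1$, all $T\ge Kn$, and all integers $0\le q<2^n$, some facet of $\operatorname{conv}S$ has two $z$-coefficients in the ratio $q:2^n$. Moreover, $\Delta(T)=2^{\Theta(T)}$.*

*Proof.* Choose $\omega$ with $\sum_k\omega_k2^{n-k}=q$. Apply Proposition 5 to the facet of Proposition 4, scaled to coprime integers. Since $\ell(p)=0$, we have $R_k=R_1>0$ and $X_{k+1}=2X_k-\omega_kR_1$ for all $k$. Hence $0=X_{n+1}=2^nX_1-qR_1$.

For $q=1$ and $n=\lfloor T/K\rfloor$ this gives $\Delta(T)\ge2^n$. The upper bound is in Proposition 2. □

For the rank we need a string whose doublings cannot be performed by small integers, even approximately. The following counting result is proved in Appendix A.

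**Proposition 6** (a hard string). *For every $n\ge9$ there is an $\omega\in\{0,1\}^n$ such that the left-hand side of (6) exceeds $n/50$ for all integers $R_k,X_k$ with $R_1,\dots,R_{n+1}\ge1$, $R_1\le2^{n/4}$, and $X_{n+1}=0$.*

**Theorem 2** (Chvátal rank). *For fixed lives satisfying (2), the Chvátal rank of (1) is $\Theta(T^2)$.*

*Proof.* By Proposition 2, only the lower bound remains. Let $n=\lfloor T/K\rfloor$ and $\mu=n/(50C)$, and let $T$ be so large that $\mu\ge1$. Construct $p$ from the string of Proposition 6.

No valid inequality $\ell\ge0$ with integer coefficients, and with coefficient $\delta$ on $z_\tau$, satisfies all of

$$\ell(p)<\delta/C,\qquad\ell(p)\le\mu,\qquad\delta\le2^{n/4}.\tag{7}$$

Otherwise the integers of Proposition 5 would satisfy $R_k\ge\delta-C\ell(p)>0$, and would contradict Proposition 6.

Let $p(\varepsilon)$ be $p$ with $z_\tau$ decreased by $\varepsilon$. By Proposition 4, $p(\varepsilon)\notin\operatorname{conv}S$ for all $\varepsilon>0$. Put $\varepsilon_r=C^{-1}(1+1/\mu)^{-r}$. We show by induction that $p(\varepsilon_r)\in Q^r$ as long as $\varepsilon_r\ge\mu2^{-n/4}$.

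The function $z_\tau-x_{i\tau}$ satisfies the last two conditions in (7), so its value at $p$ is at least $1/C$. Hence $p(\varepsilon_0)\in Q^0$.

Suppose that $p(\varepsilon_r)\in Q^r$ and $\varepsilon_{r+1}\ge\mu2^{-n/4}$, but that $p(\varepsilon_{r+1})$ violates one of the inequalities $\ell\ge0$ defining $Q^{r+1}$. Then $0\le\ell(p)<\varepsilon_{r+1}\delta$. Since $\ell>-1$ on $Q^r$,

$$\varepsilon_r\delta<\ell(p)+1<\varepsilon_{r+1}\delta+1.$$

As $\varepsilon_r-\varepsilon_{r+1}=\varepsilon_{r+1}/\mu$, we obtain $\varepsilon_{r+1}\delta<\mu$. All three conditions in (7) follow, which is a contradiction.

Since $(1+1/\mu)^r\le\exp(r/\mu)$, the rank exceeds $\lfloor\mu\ln(50\cdot2^{n/4}/n)\rfloor=\Omega(n^2)$. □

Together with Proposition 1, the two theorems settle all systems with at least three components.

**Corollary 1** (dichotomy). *Fix $N\ge3$ and lives $T_i\ge2$. If all lives equal 2, then (1) describes $\operatorname{conv}S$. Otherwise the Chvátal rank is $\Theta(T^2)$ and $\Delta(T)=2^{\Theta(T)}$.* □

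## 7 Extended formulations

For fixed lives, Proposition 2 gives an extended formulation of size $O(T)$. When the lives may vary, its bound $(2T)^{N+1}$ is optimal up to the constant in the exponent, for $T$ large compared with $N$.

We use the following result, which is what the proofs of [10, Lemma 2 and Thm. 1] establish. Suppose that a polytope has faces $H_A$ and points $v_B$, indexed by the subsets of a $d$-element set, with $v_B\in H_A$ exactly when $|A\cap B|=1$. Then its extension complexity is at least $1.5^d$.

**Theorem 3** (extension complexity). *For every $N\ge2$ and $T\ge48N^3$, there is a common life for the $N$ components such that $\operatorname{conv}S$ has extension complexity at least $(T/(48N^3))^{0.29N}$. For $T\ge(48N^3)^2$ this is at least $T^{N/7}$.*

*Proof.* Let $k=\lfloor\frac12\log_2(T/(12N^3))\rfloor$ and $w=2^k$. Give all components the life $\Lambda=4wN$. Consider $M=1+2wN^2$ consecutive periods of length $\Lambda$, and note that $M\Lambda\le12w^2N^3\le T$. Divide each period into $2N$ slots of length $2w$.

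In period $m$, allow component $i$ only the times

$$(m-1)\Lambda+o_i(m)+2u,\qquad u=0,\dots,w-1.$$

The offset $o_i(1)$ is the first position of slot $N+i$. One at a time, in the order $N,\dots,1$, the components decrease their offsets by one per period. Component $i$ stops at the first position of slot $N+1-i$. This takes $M-1$ steps in total.

Make the window of each period tight for each component, and fix $x_{it}=1$ for $t>M\Lambda$. On this face, component $i$ chooses one value $u_i(m)$ per period. The choice is feasible exactly when $u_i(m+1)\le u_i(m)$ for all $m<M$. The linear function $\sum_i(u_i(1)-u_i(M))$ is therefore nonnegative. Its zero set is a face $H$ on which each component keeps a constant value $u_i$. The binary digits of $(u_1,\dots,u_N)$ encode a subset $B$ of an $Nk$-element set. Let $v_B$ be the corresponding point of $H$ with least $z$.

For $i<j$, component $j$ moves completely past component $i$ while all the others rest in other slots. So for any values $a,b$ there is a time $t$ that is allowed to $i$ with value $a$, to $j$ with value $b$, and to no other component. At the points $v_B$, the indicator of $(u_i,u_j)=(a,b)$ equals $x_{it}+x_{jt}-z_t$.

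For a fixed set $A$, the function $(|A\cap B|-1)^2$ is a sum of functions of pairs $(u_i,u_j)$. Subtracting its maximum from each summand, we can write it as a constant plus a nonpositive combination of these indicators. It is thus the value at $v_B$ of an affine function with nonnegative $z$-coefficients. This function is nonnegative on $H$, and its zero set in $H$ is the required face $H_A$.

The extension complexity is therefore at least $1.5^{Nk}$. The result follows, since $k\ge\frac12\log_2(T/(48N^3))$ and $\frac12\log_21.5>0.29$. □

## 8 Conclusions and future research

For fixed lives satisfying (2), optimization over the replacement polytope is easy, yet its description needs exponentially large coefficients and quadratically many rounds of cuts. In particular, no family of inequalities with bounded coefficients or bounded Chvátal rank completes the description begun in [1, 2]. These bounds are asymptotic, and their constants are far from practical. They concern the whole polytope and do not measure the strength of (1) for particular costs.

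Two cases with $N=2$ are not settled here: the lives $(3,3)$, and the lives $(T_1,2)$ with $T_1\ge3$. The latter include Example 1 of [1]. Our construction does not apply to them, and they are the only remaining fixed lives for which a simple complete description may exist.

## A Proofs

**Proof of Proposition 6.** Suppose that $\omega$ admits integers $R_k,X_k$ as in the statement for which the left-hand side of (6) is at most $n/50$. We show that fewer than $2^n$ strings do so. Put

$$a_k=R_{k+1}-R_k,\qquad b_k=X_{k+1}-2X_k+\omega_kR_k.$$

Predict $\omega_k$ to be 1 exactly when $2X_k\ge R_k$. Let $g_k=1$ if this prediction is wrong, and $g_k=0$ otherwise. Let $d_k$ be the distance from $X_k$ to the interval $I_k=[0,R_k-1]$.

The distance from $2X_k-\omega_kR_k$ to $I_k$ is at least $d_k+g_k$, as three cases show.

- If $X_k\in I_k$, a wrong prediction places this number outside $I_k$.
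- If $X_k\ge R_k$, the number is at least $X_k+g_k$.
- If $X_k<0$, the number is at most $X_k-g_k$.

Hence $d_{k+1}\ge d_k+g_k-|a_k|-|b_k|$. Since $d_{n+1}=0$, summation gives $d_1+\sum_kg_k\le n/50$.

The string $\omega$ is determined recursively by $R_1$, $X_1$, and the vector $(a,b,g)\in\mathbb Z^{3n}$. There are at most $2^{n/4}$ choices of $R_1$, and then at most $R_1+n/25\le2\cdot2^{n/4}$ choices of $X_1$. The vector $(a,b,g)$ has $\ell_1$-norm at most $n/25$, and the number of such vectors is at most

$$64^{n/25}\sum_{y\in\mathbb Z^{3n}}64^{-\|y\|_1}=64^{n/25}\left(\frac{65}{63}\right)^{3n}\le2^{0.38n}.$$

At most $2^{0.88n+1}$ strings therefore arise, and this is less than $2^n$ for $n\ge9$. □
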